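# A SHORT CONVERGENCE PROOF FOR A CORRECTED INERTIAL BREGMAN HYBRID ALGORITHM IN REAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali, Hamza and Harbau stated a strong convergence theorem for an inertial Bregman hybrid algorithm that seeks a common solution of a monotone variational inequality and two fixed point problems. We show that the theorem is false as printed, and we give a short proof of a corrected version. We make explicit the hypotheses that their argument uses tacitly, among them strong convexity and lower bounds on the weights, and we enlarge a tolerance. Their whole conclusion then holds if one half-space is added at each step, or if a weight they send to zero is instead kept away from zero. The estimates all come from one elementary three-point inequality.

*2010 Mathematics Subject Classification:* 47H09, 47H10, 47J25

*Keywords and phrases:* Shrinking projection method; extragradient method; Bregman distance; three-point inequality.

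## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real reflexive Banach space $E$ with dual $E^*$. Our mappings are defined on a set $K$ with $C\subset K\subset E$; the main cases are $K=C$ and $K=E$. For $A:K\to E^*$, we write $VI(C,A)$ for the set of $u\in C$ satisfying the *variational inequality*

$$\langle Au,x-u\rangle\ge 0,\quad \forall x\in C. \tag{1}$$

The *Bregman distance* of a Fréchet differentiable function $f:E\to\mathbb R$ is

$$D(x,y)=D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

For $\sigma>0$, we call $f$ *$\sigma$-strongly convex* if

$$D(x,y)\ge \frac{\sigma}{2}\|x-y\|^2,\quad \forall x,y\in E. \tag{2}$$

For $A:K\to E^*$ and $S:K\to K$ we use the following terms, where $x,y\in K$ and $n\ge1$ are arbitrary.

– $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$, and *$k$-Lipschitz* if $\|Ax-Ay\|\le k\|x-y\|$, where $k>0$.

– $S$ is *uniformly Lipschitzian* if $\|S^nx-S^ny\|\le L\|x-y\|$ for some constant $L\ge1$.

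– $S$ is *Bregman quasi asymptotically nonexpansive* with sequence $\{k_n\}$ if $1\le k_n\to1$ and $D(p,S^nx)\le k_nD(p,x)$ for all $p\in Fix(S)$. For two such maps we use the maximum of their sequences.

Nadezhkina and Takahashi [7] obtained strong convergence by combining Korpelevič's extragradient method [6] with hybrid projections. The shrinking projection method is due to Takahashi, Takeuchi and Kubota [11], and inertial terms go back to Polyak [10]. Ali, Hamza and Harbau [1] combined these devices as follows. Given $x_0,x_1\in C_1=C$, put, for $n\ge1$,

$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
z_n=\mathrm{Proj}^f_C\nabla f^*(\nabla f(w_n)-\lambda Aw_n),\\
v_n=\mathrm{Proj}^f_C\nabla f^*(\nabla f(w_n)-\lambda Az_n),\\
y_n=\mathrm{Proj}^f_C\nabla f^*\big((1-\beta_n)\nabla f(w_n)+\beta_n\nabla f(S_1^nw_n)\big),\\
u_n=\nabla f^*\big((1-a_n-\gamma_n)\nabla f(w_n)+a_n\nabla f(S_1^ny_n)+\gamma_n\nabla f(S_2^nv_n)\big),\\
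\eta_n=l_n(k_n-1)\sup_{p\in\Omega}D(p,w_n),\\
x_{n+1}=\mathrm{Proj}^f_{C_{n+1}}x_0 .
\end{cases} \tag{3}$$

Here $\Omega=Fix(S_1)\cap Fix(S_2)\cap VI(C,A)$, we read $\eta_n=0$ when $k_n=1$, and

$$C_{n+1}=\{x\in C_n: D(x,u_n)\le D(x,w_n)+\eta_n\}. \tag{4}$$

Their main result [1, Theorem 3.1] takes $K=C$, $l_n=\max\{\beta_n,a_n+\gamma_n\}$, $0<\lambda<\sigma/k$, summable $\alpha_n\in[0,1)$, weights $\beta_n,\gamma_n\in(0,1)$, and $a_n\in[0,1]$ with $a_n\to0$. It asserts that $\{x_n\},\{y_n\},\{z_n\},\{u_n\}$ converge strongly to $\mathrm{Proj}^f_\Omega x_0$.

**That statement is false, even on the real line** (Example 4.1), so it cannot be proved as printed. The map $S_1$ acts on $x_{n+1}$ only through the weight $a_n$, which tends to zero. Step 3 of the proof in [1] uses the inequality $D(x_{n+1},y_n)\le D(x_{n+1},w_n)$, which (4) does not provide. One remedy is to keep (4) and bound $a_n$ away from zero. Another, which permits $a_n\to0$, is to use

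$$C_{n+1}=\{x\in C_n: \max\{D(x,u_n),D(x,y_n)\}\le D(x,w_n)+\eta_n\}. \tag{5}$$

In this paper one short argument gives the conclusion of [1] for both remedies. We add the missing term $a_n\beta_nk_n$ to the second entry of $l_n$. Our other additional hypotheses are used in the proof in [1] without being listed in its theorem:

– inequality (2), the inclusion $w_n\in K$, and $a_n+\gamma_n\le1$;

– $\liminf\gamma_n>0$, and one of the two bounds in $\liminf\beta_n(1-\beta_n)>0$;

– $\eta_n\to0$, which we ensure by taking $\Omega$ bounded or $k_n\equiv1$.

For Hilbert spaces, Corollary 5.2 keeps both (4) and $a_n\to0$. It requires $\{a_n\}$ to be nonincreasing with $\sum a_n^2=\infty$, together with $\sum(k_n-1)<\infty$ and $\limsup\beta_n<1$.

The simplification is that $z_n,v_n,y_n,u_n$ and $x_{n+1}$ all solve minimization problems of the same form, so one inequality (Lemma 2.1) applies to all five. That inequality is not new: see Chen and Teboulle [3] for one centre and Ghadimi and Lan [4] for two. Our estimate of the extragradient step follows Nemirovski [8]. Proving convergence first and identifying the limit afterwards is standard, see Kimura and Takahashi [5], and the Cauchy argument we use also appears in [1].

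The closest recent proofs we know are those of Uba [12, Theorem 4.4] and [13], the first of which also allows bounded inertial parameters. Those schemes have no extragradient step and do not need (2). Like [1], they estimate residuals in $E^*$ and return to $E$ by uniform continuity of $\nabla f^*$. Lemma 2.1 makes this passage unnecessary here.

## 2. Preliminaries

Let $f$ be Fréchet differentiable and $\sigma$-strongly convex. A Fréchet differentiable convex function on a Banach space has a norm-to-norm continuous gradient [9, Section 2]. Hence $D$ is continuous on $E\times E$.

For $\xi\in E^*$, the function $f-\xi$ is continuous, strictly convex and coercive by (2). Since $E$ is reflexive, it has exactly one minimizer on each nonempty closed convex set $Q$. In particular $D(\cdot,x)$ has a unique minimizer $\mathrm{Proj}^f_Qx$ on $Q$. Taking $Q=E$ shows that $\nabla f:E\to E^*$ is bijective. Its inverse is the gradient $\nabla f^*$ of the Fenchel conjugate [2, Theorem 5.10], and we use $\nabla f^*$ only as a name for this inverse.

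**Lemma 2.1.** *Let $Q\subset E$ be nonempty, closed and convex. Let $b_1,\dots,b_m\in E$ and $\xi\in E^*$, and let $t_1,\dots,t_m\ge0$ have sum $1$. Put $b=\nabla f^*(\sum_it_i\nabla f(b_i)-\xi)$ and $z=\mathrm{Proj}^f_Qb$. Then*

$$D(x,z)+\sum_it_iD(z,b_i)\le\sum_it_iD(x,b_i)+\langle\xi,x-z\rangle,\quad\forall x\in Q .$$

*Proof.* Let $g=\sum_it_iD(\cdot,b_i)+\xi$. Up to additive constants, both $g$ and $D(\cdot,b)$ equal $f-\langle\nabla f(b),\cdot\rangle$. So $z$ minimizes $g$ on $Q$, and therefore $\langle\nabla g(z),x-z\rangle\ge0$. As $g-f$ is affine,

$$g(x)-g(z)=D(x,z)+\langle\nabla g(z),x-z\rangle\ge D(x,z).\qquad\square$$

The next observation is folklore.

**Lemma 2.2.** *Let $S:K\to K$ be uniformly Lipschitzian, let $x,s_n\in K$, and put $e_n=\|s_n-x\|+\|S^ns_n-x\|$. If $e_n\to0$, or merely $\liminf(e_n+e_{n+1})=0$, then $Sx=x$.*

*Proof.* We have $\|S^nx-x\|\le Le_n$. Hence

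$$\|Sx-x\|\le\|Sx-S^{n+1}x\|+\|S^{n+1}x-x\|\le L^2e_n+Le_{n+1}.\qquad\square$$

## 3. Main results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $C\subset K\subset E$. Let $f:E\to\mathbb R$ be Fréchet differentiable, $\sigma$-strongly convex and bounded on bounded sets. Let $A:K\to E^*$ be monotone and $k$-Lipschitz. Let $S_1,S_2:K\to K$ be uniformly Lipschitzian and Bregman quasi asymptotically nonexpansive with sequence $\{k_n\}$. Suppose that $\Omega\neq\emptyset$, and that $\Omega$ is bounded or $k_n\equiv1$. Consider (3), with rule (4) or rule (5), and with*

$$l_n=\max\{\beta_n,\ a_n+\gamma_n+a_n\beta_nk_n\}. \tag{6}$$

*Assume that:*

*(i) $0<\lambda<\sigma/k$;*

*(ii) $\{\alpha_n\}$ is bounded, and $w_n\in K$ at each step (the inclusion is automatic if $K=E$ or $\alpha_n=0$);*

*(iii) $a_n,\beta_n,\gamma_n\in[0,1]$, $a_n+\gamma_n\le1$ and $\liminf\gamma_n>0$.*

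*Then the iteration is well defined, and $\{x_n\},\{z_n\},\{u_n\}$ converge strongly to a common point $x^*\in Fix(S_2)\cap VI(C,A)$. Suppose in addition that one of the following holds:*

*(a) rule (4) is used and $\liminf a_n(1-\beta_n)>0$;*

*(b) rule (5) is used and $\liminf\beta_n>0$.*

*Then $\{x_n\},\{y_n\},\{z_n\},\{u_n\}$ all converge strongly to $\mathrm{Proj}^f_\Omega x_0$, the unique minimizer of $D(\cdot,x_0)$ on $\Omega$.*

*Proof.* **Step 1.** We estimate one iteration.

Let $p\in\Omega$ and $x\in C$. Apply Lemma 2.1 to $z_n,v_n,y_n$ with $Q=C$, and to $u_n$ with $Q=E$. Using $D(p,S_i^n\,\cdot)\le k_nD(p,\cdot)$ and dropping the term $(1-a_n-\gamma_n)D(u_n,w_n)\ge0$, we get

$$D(x,z_n)+D(z_n,w_n)\le D(x,w_n)+\lambda\langle Aw_n,x-z_n\rangle, \tag{7}$$

$$D(p,v_n)+D(v_n,w_n)\le D(p,w_n)+\lambda\langle Az_n,p-v_n\rangle, \tag{8}$$

$$D(p,y_n)+(1-\beta_n)D(y_n,w_n)+\beta_nD(y_n,S_1^nw_n)\le\big(1+\beta_n(k_n-1)\big)D(p,w_n), \tag{9}$$

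$$\begin{aligned}&D(p,u_n)+a_nD(u_n,S_1^ny_n)+\gamma_nD(u_n,S_2^nv_n)\\&\qquad\le(1-a_n-\gamma_n)D(p,w_n)+a_nk_nD(p,y_n)+\gamma_nk_nD(p,v_n).\end{aligned} \tag{10}$$

Monotonicity and (1) give $\langle Az_n,p-z_n\rangle\le\langle Ap,p-z_n\rangle\le0$. So, by the Lipschitz condition and (2),

$$\begin{aligned}\langle Aw_n,v_n-z_n\rangle+\langle Az_n,p-v_n\rangle&\le\langle Aw_n-Az_n,v_n-z_n\rangle\\&\le k\|w_n-z_n\|\,\|v_n-z_n\|\le\frac k\sigma\big(D(z_n,w_n)+D(v_n,z_n)\big).\end{aligned}$$

Put $c=1-\lambda k/\sigma>0$. Adding (8) to (7) with $x=v_n$ now yields

$$D(p,v_n)+cD(z_n,w_n)+cD(v_n,z_n)\le D(p,w_n). \tag{11}$$

Insert (9) and (11) into (10). The coefficient of $D(p,w_n)$ becomes $1+(k_n-1)(a_n+\gamma_n+a_n\beta_nk_n)$. By (6) and $k_n\ge1$,

$$D(p,u_n)+a_nR_n+\gamma_nT_n\le D(p,w_n)+\eta_n, \tag{12}$$

where

$$R_n=(1-\beta_n)D(y_n,w_n)+D(u_n,S_1^ny_n),\qquad T_n=cD(z_n,w_n)+cD(v_n,z_n)+D(u_n,S_2^nv_n).$$

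**Step 2.** We prove that $\{x_n\},\{w_n\},\{u_n\}$ are well defined and have a common limit.

For fixed $u,w$, the function $D(\cdot,u)-D(\cdot,w)$ is continuous and affine. By induction, each $C_n$ is therefore closed and convex, and it contains $\Omega$ by (12) and (9). So the iteration is well defined, and Lemma 2.1 gives

$$D(x,x_n)+D(x_n,x_0)\le D(x,x_0),\quad\forall x\in C_n,\ n\ge2. \tag{13}$$

Taking $x=p$ shows that $\{D(x_n,x_0)\}$ is bounded. Taking $x=x_m$ with $m\ge n$ gives

$$\frac\sigma2\|x_m-x_n\|^2\le D(x_m,x_0)-D(x_n,x_0).$$

Thus $\{D(x_n,x_0)\}_{n\ge2}$ is nondecreasing and convergent, and $\{x_n\}$ is Cauchy. Its limit $x^*$ lies in every $C_n$, and $w_n\to x^*$ by (ii).

If $\Omega$ is bounded, then $\sup_{p\in\Omega}D(p,w_n)$ is bounded in $n$, because $f$ is bounded on $\Omega$ and $f(w_n)$, $\nabla f(w_n)$ converge. Otherwise $\eta_n\equiv0$. In both cases $\eta_n\to0$. Since $x^*\in C_{n+1}$,

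$$D(x^*,u_n)\le D(x^*,w_n)+\eta_n\to0, \tag{14}$$

so $u_n\to x^*$. Now (12) and the continuity of $D$ give $a_nR_n\to0$ and $\gamma_nT_n\to0$.

**Step 3.** We prove that $x^*\in Fix(S_2)\cap VI(C,A)$.

By (iii), $T_n\to0$. By (2), the sequences $z_n$, $v_n$ and $S_2^nv_n$ then tend to $x^*$, and Lemma 2.2 gives $S_2x^*=x^*$. Letting $n\to\infty$ in (7) gives $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$.

**Step 4.** We identify $x^*$ under (a) or (b).

In case (a), both $a_n$ and $1-\beta_n$ are eventually bounded away from zero. So $a_nR_n\to0$ gives $y_n\to x^*$ and $S_1^ny_n\to x^*$.

In case (b), inequality (14) also holds with $y_n$ in place of $u_n$, so $y_n\to x^*$. Then (9) gives $\beta_nD(y_n,S_1^nw_n)\to0$, and hence $S_1^nw_n\to x^*$.

In either case Lemma 2.2 gives $S_1x^*=x^*$, so $x^*\in\Omega$. Letting $n\to\infty$ in (13), we obtain

$$D(p,x^*)+D(x^*,x_0)\le D(p,x_0),\quad\forall p\in\Omega .$$

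Hence $x^*$ is the unique minimizer of $D(\cdot,x_0)$ on $\Omega$. $\square$

**Remark 3.2.** Theorem 3.1 and its proof compare with [1] as follows.

– The proof does not use the dual functional $V_f$, gauges of uniform convexity, uniform continuity of $\nabla f$ or $\nabla f^*$, or Rockafellar's theorem on the maximal monotonicity of $A+N_C$.

– There is no need to show that $\Omega$ is closed and convex. The existence of $\mathrm{Proj}^f_\Omega x_0$ comes out of Step 4.

– Uniform differentiability of $f$ and summability of $\{\alpha_n\}$ are not assumed. When $K=C$, the inclusion in (ii) can always be arranged by resetting $\alpha_n=0$ whenever $w_n$ would leave $C$.

– Case (b) permits $a_n\to0$, and it uses the extra half-space only to obtain $y_n\to x^*$. So under (i)–(iii), with rule (4) and $\liminf\beta_n>0$, the final conclusion holds if and only if $\|y_n-w_n\|\to0$. This is relation (15) of [1], which fails in Example 4.1.

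## 4. Numerical examples

In this section $E$ is Euclidean and $f=\frac12\|\cdot\|^2$. Thus $\sigma=1$, $\nabla f=I$ and $D(x,y)=\frac12\|x-y\|^2$. The first example refutes [1, Theorem 3.1].

**Example 4.1.** Let $C=K=\mathbb R$, $A=0$, $S_1=0$ and $S_2=I$, so that $\Omega=\{0\}$. Take $x_0=x_1=1$, $\alpha_n=0$, $\beta_n=\gamma_n=\frac12$, and $a_n\in[0,\frac12]$ with $a_n\to0$. Use rule (4), with either formula for $l_n$. All hypotheses of [1] hold, including the tacit ones listed in Section 1. The scheme reduces to

$$z_n=v_n=w_n=x_n,\qquad y_n=\tfrac12x_n,\qquad u_n=(1-a_n)x_n .$$

(i) Let $k_n\equiv1$ and $a_n=2^{-n}$. By induction, $C_{n+1}=(-\infty,(1-a_n/2)x_n]$ and

$$x_{n+1}=\prod_{j=1}^n(1-2^{-j-1})\ge1-\sum_{j\ge1}2^{-j-1}=\frac12 .$$

So $x_n\not\to0$, and $\{x_n\}$ and $\{y_n\}$ have different limits.

(ii) Let $\{a_n\}$ be any null sequence in $[0,\frac12]$, and take the admissible sequence $k_n=1+2a_n^2$. If $x_n=1$, then $l_n\ge\frac12$ gives $\eta_n\ge a_n^2/2=D(1,u_n)$. Thus $1\in C_{n+1}$, and $x_n=1$ for all $n$. Slow decay of $a_n$ alone therefore does not repair the statement.

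**Example 4.2.** The other corrections cannot be omitted under either rule. Unless stated otherwise, take $C=K=E=\mathbb R$, $A=0$, $S_1=S_2=I$, $x_0=x_1=1$, $\alpha_n=0$, $a_n=\beta_n=\gamma_n=\frac12$ and $k_n=1$.

– *The factor (6).* In $\mathbb R^3$ let $S_1(r,s,t)=(0,4r,4s)$, $k_1=16$, $k_2=256$ and $x_0=x_1=(1,0,0)$. Then $\Omega=\{0\}$ and $u_1=(\frac12,1,4)$. The value $l_1=1$ from [1] gives $D(0,u_1)=\frac{69}8>8=D(0,w_1)+\eta_1$. So the closed set $C_2$ misses $\Omega$.

– *The bound $a_n+\gamma_n\le1$.* Let $S_1=S_2=-I$, $a_1=1$ and $\gamma_1=\frac34$. Then $u_1=-\frac32$, and again $C_2$ misses $\Omega=\{0\}$.

– *The bound $\liminf\gamma_n>0$.* Let $S_2=0$ and $\gamma_n=2^{-n}$. Then $\Omega=\{0\}$, while $x_n\ge\frac12$ as in Example 4.1(i).

– *Boundedness of $\Omega$.* In $\mathbb R^2$ let $S_1(s,t)=(s,0)$, $k_n=1+1/n$ and $x_0=x_1=(0,1)$. Then $\eta_n=\infty$, so $x_n=x_0\notin\Omega$ for all $n$.

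– *The link between $\lambda$ and the constant in (2).* Let $A=I$ and $\lambda=1$. Then $z_n=0$ and $u_n=y_n=w_n$, so $x_n\equiv1$, whereas $\Omega=\{0\}$.

– *The inclusion $w_n\in K$.* Let $C=K=[0,1]$, $x_0=0$ and $\alpha_1>0$. Then $w_1>1$, so $Aw_1$ is undefined.

## 5. Corollaries

We first specialize to Lebesgue spaces, where $J$ denotes the normalized duality mapping.

**Corollary 5.1.** *Let $E=L_r$ or $\ell_r$ with $1<r\le2$, and let $f=\frac12\|\cdot\|^2$. Then Theorem 3.1 applies with $\nabla f=J$, $\nabla f^*=J^{-1}$ and $\sigma=r-1$.*

*Proof.* These spaces are uniformly smooth, so $f$ is Fréchet differentiable with gradient $J$. They satisfy $\|y+h\|^2\ge\|y\|^2+2\langle Jy,h\rangle+(r-1)\|h\|^2$ for all $y,h$ (see [14]), which is (2). $\square$

In Hilbert space, rule (4) also works with some sequences $a_n\to0$, such as $a_n=1/(2\sqrt n)$.

**Corollary 5.2.** *Let $E$ be a real Hilbert space and $f=\frac12\|\cdot\|^2$. Assume the hypotheses of Theorem 3.1 up to and including (iii), and use rule (4). Suppose that $\{a_n\}$ is nonincreasing and*

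$$\sum_n a_n^2=\infty,\qquad\sum_n(k_n-1)<\infty,\qquad\limsup_n\beta_n<1 .$$

*Then $\{x_n\},\{y_n\},\{z_n\},\{u_n\}$ converge strongly to the point of $\Omega$ nearest to $x_0$.*

*Proof.* Steps 1–3 apply, and the bound in Step 2 gives $\sum\eta_n<\infty$. By (13), $\sum\|x_{n+1}-x_n\|^2<\infty$. As $\{\alpha_n\}$ is bounded, also $\sum\|x_{n+1}-w_n\|^2<\infty$. Since $x_{n+1}\in C_{n+1}$,

$$\|x_{n+1}-u_n\|^2\le\|x_{n+1}-w_n\|^2+2\eta_n,$$

and so $\sum\|u_n-w_n\|^2<\infty$.

Fix $p\in\Omega$. The sequences $\{u_n\}$ and $\{w_n\}$ are bounded, so (12) gives $a_nR_n\le M\|u_n-w_n\|+\eta_n$ for some constant $M$. Hence $\sum a_n^2R_n^2<\infty$, and by monotonicity $\sum a_{n+1}^2(R_n^2+R_{n+1}^2)<\infty$. As $\sum a_n^2=\infty$, we get $\liminf(R_n+R_{n+1})=0$.

Because $\limsup\beta_n<1$, there is a constant $M'$ such that, for large $n$,

$$\|y_n-x^*\|+\|S_1^ny_n-x^*\|\le M'\sqrt{R_n}+\|w_n-x^*\|+\|u_n-x^*\| .$$

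Lemma 2.2 now gives $S_1x^*=x^*$. As at the end of Step 4, $x^*$ is the point of $\Omega$ nearest to $x_0$. Finally, (9) with $p=x^*$ gives $y_n\to x^*$. $\square$

The condition $\sum a_n^2=\infty$ is sharp here. For every nonincreasing square summable sequence $\{a_n\}\subset[0,\frac12]$, Example 4.1(ii) satisfies all the other hypotheses of Corollary 5.2, and the conclusion fails.
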